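\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\AG}{\mathtt{AG}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\Pw}{\mathrm{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\up}{{\uparrow}}
\newcommand{\spn}[1]{\langle #1\rangle}

\title{Representing Actual Powers over Finite\\ Perfect-Information Games Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An \emph{actual power} (or \emph{basic power}) of a coalition is the exact set of outcomes that one of its strategies leaves open. The actual powers of two-agent concurrent games are characterized by a few first-order conditions. Van Benthem, Bezhanishvili, and Enqvist left open the problem of finding such a representation theorem for games of perfect information. We show that there is none. For every fixed number of agents, at least two, it is PSPACE-complete to decide whether explicitly listed families of subsets of a finite set are the actual powers of a finite perfect-information game. Unconditionally, no set of first-order conditions with a bounded number of variables characterizes these families, and neither does a sentence of fixed-point logic. Replacing one simultaneous move by sequential moves with the same actual powers can require exponentially many positions. On the positive side, every perfect-information game with finitely many outcomes whose subgames are all determined, for instance a Borel game, has the actual powers of a finite binary game of depth polynomial in the numbers of outcomes and powers. For alpha powers over finitely many outcomes, adding determinacy to the usual conditions is enough, for any finite number of agents.
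\end{abstract}

\section{Introduction}

Logics of strategic reasoning, such as Coalition Logic~\cite{Pauly} and Alternating-time Temporal Logic~\cite{AHK}, deal with two basic forms of interaction. In a \emph{concurrent game}, the agents act at the same time. In a \emph{perfect-information game}, they act one after another and see all earlier moves.

Either kind of game gives each coalition two kinds of power. An \emph{alpha power} is a set of outcomes within which the coalition can keep the result. An \emph{actual power} is the exact set of outcomes that remain possible once the coalition has fixed a strategy. Actual powers thus also record what is left to the other agents. They were introduced, as \emph{basic powers}, by van Benthem, Bezhanishvili, and Enqvist~\cite{BBE17,BBE19}, and they underlie Socially Friendly Coalition Logic~\cite{GE}.

\medskip

A \emph{representation theorem} lists intrinsic conditions under which given families of sets are the powers of some game. For alpha powers in concurrent games, such a theorem is due to Pauly~\cite{Pauly} and to Goranko, Jamroga, and Turrini~\cite{GJT}. The actual powers of two individual agents in games with imperfect information were characterized in~\cite{BBE17,BBE19}. Chen, Ju, and {\AA}gotnes~\cite{CJA} extended this to all coalitions in eight classes of two-agent general concurrent game frames. In~\cite{CJAn} they treated any finite number of agents for the classes that do not assume independence of agents.

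For perfect information, the alpha powers of two agents are characterized by adding a single condition, determinacy; see~\cite[Theorem~2]{BBE17}. The corresponding problem for actual powers is left open at the end of Section~3 of~\cite{BBE17}. The authors observe there that further necessary conditions are easy to find, but that they have no complete set. We know of no later solution.

The problem matters for two reasons. A solution would identify the laws of actual power in sequential procedures. In view of~\cite{CJA}, it would also tell us when a simultaneous move can be replaced by a sequential protocol without changing what anybody can enforce or leave open.

\medskip

In this paper we settle the problem. The sets of agents and outcomes are finite throughout, and families of powers are given as explicit lists. We prove the following.
\begin{enumerate}
\item For every fixed set of at least two agents, it is PSPACE-complete to decide whether given families are the actual powers of a finite perfect-information game (Theorem~\ref{thm:main}). The conditions for two-agent concurrent games, by comparison, can be checked in polynomial time.
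\item Already for two agents, these families are not characterized by any set of first-order conditions with boundedly many variables, nor by a sentence of fixed-point logic (Theorem~\ref{thm:nodef}). This uses no complexity assumption. They are not characterized by a second-order sentence either, unless PSPACE equals the polynomial hierarchy.
\item Infinite games in which all subgames are determined yield no further families, and binary games of polynomial depth already yield all of them (Theorems~\ref{thm:finite} and~\ref{thm:depth}).
\item Some two-agent concurrent games have the actual powers of a finite perfect-information game, but only of exponentially large ones (Theorem~\ref{thm:size}).
\end{enumerate}
The difficulty is specific to actual powers. For alpha powers, determinacy remains the only additional condition for any number of agents (Theorem~\ref{thm:alpha}).

Section~\ref{sec:prelim} fixes the framework and deals with alpha powers. Section~\ref{sec:small} reduces determined games to finite games of small depth. Section~\ref{sec:hard} proves PSPACE-completeness, and Section~\ref{sec:uncond} derives the two unconditional lower bounds. Section~\ref{sec:end} concludes.

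\section{Preliminaries}\label{sec:prelim}

We first recall what is known about two-agent concurrent games. We then define perfect-information games and show how their actual powers are computed. Last, we characterize their alpha powers.

\subsection{Local frames and concurrent games}

Fix a finite nonempty set $\AG$ of agents. Its subsets are \textbf{coalitions}. An actual neighborhood frame in the sense of~\cite{CJA} gives every coalition a family of sets at every state. Representability is a separate question at each state, so we work with the data at one state.

\begin{definition}[Local frames]
A \textbf{local frame} is a tuple $\N=(S,\{\N_C\mid C\subseteq\AG\})$, where $S$ is a finite nonempty set of \textbf{outcomes} and each $\N_C$ is a family of subsets of $S$. It \textbf{represents} a game with outcomes in $S$ if, for every $C$, the actual powers of $C$ in that game are exactly the members of $\N_C$.
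\end{definition}

A \textbf{concurrent game} gives each agent a nonempty set of actions and each action profile an outcome. This is the serial, independent, and deterministic case of~\cite{CJA}. Each joint action of $C$ determines an \textbf{actual power} of $C$, namely the set of outcomes of the profiles extending it. We use the following case of the representation theorem of~\cite{CJA}; see also~\cite[Theorem~4]{BBE17}. Its last sentence is read off from the three-level construction in~\cite{CJA}.

\begin{fact}\label{fact:conc}
Let $\AG=\{a,b\}$, and let $\N$ be a local frame such that $\N_\emptyset=\{S\}$, $\N_\AG=\{\{x\}\mid x\in S\}$, $\bigcup\N_a=\bigcup\N_b=S$, and every member of $\N_a$ meets every member of $\N_b$. Then $\N$ represents a concurrent game. Such a game, with at most $3|\N_i||S|$ actions for agent $i$, can be computed in polynomial time.
\end{fact}

\subsection{Perfect-information games}

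\begin{definition}[PI-games]
A \textbf{perfect-information game} (\textbf{PI-game}) $H$ consists of a nonempty prefix-closed set of finite sequences, called \textbf{positions}, an \textbf{owner} in $\AG$ for each position that is not a leaf, and an outcome in $S$ for each \textbf{play}, that is, for each maximal branch.

A \textbf{strategy} $\sigma$ of $C$ selects a child of every position owned by a member of $C$. The set $\out(\sigma)$ of outcomes of the plays consistent with $\sigma$ is an \textbf{actual power} of $C$, and $\Pw_C(H)$ is the family of all these sets. We say that $C$ \textbf{forces} $Z\subseteq S$, or that $Z$ is an \textbf{alpha power} of $C$, if $Z$ includes a member of $\Pw_C(H)$.
\end{definition}

We write $H_h$ for the subgame at position $h$. Strategies of disjoint coalitions have a common play, so their powers intersect. We call $H$ \textbf{determined} if, \emph{in every subgame} and for all $C$ and $Z$, either $C$ forces $Z$ or $\AG\setminus C$ forces $S\setminus Z$. Finite games are determined by backward induction. By Martin's theorem~\cite{Martin}, so are games in which the plays with any given outcome form a Borel set.

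A \textbf{binary game} is a finite PI-game in which every position other than a leaf has two children. A finite PI-game can be made binary without changing its powers, at most doubling the number of positions.

We identify an outcome with the one-position game that yields it. In the game $H_1\circ_iH_2$, agent $i$ chooses whether $H_1$ or $H_2$ is played. For families of sets, put
\[
\K\otimes\F=\{K\cup X\mid K\in\K,\ X\in\F\}.
\]
This operation is associative, commutative, and monotone, it distributes over unions, and its unit is $\{\emptyset\}$. Directly from the definitions,
\begin{equation}\label{eq:comp}
\Pw_C(H_1\circ_iH_2)=
\begin{cases}
\Pw_C(H_1)\cup\Pw_C(H_2)&\text{if }i\in C,\\
\Pw_C(H_1)\otimes\Pw_C(H_2)&\text{if }i\notin C.
\end{cases}
\end{equation}
For two agents, these are the choice operations of the game algebra of~\cite{BBE19}. Equation~\eqref{eq:comp} is also an instance of the semiring valuations of games studied in~\cite{GT}.

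\begin{definition}[Surroundings of a position]
Let $H$ be a binary game. We define families $\K_C(h)$ and $\R_C(h)$ from the root downwards. At the root they are $\{\emptyset\}$ and $\emptyset$, respectively. Let $h$ have owner $i$ and children $h',h''$.
\begin{itemize}
\item If $i\in C$, then $\K_C(h')=\K_C(h)$ and $\R_C(h')=\R_C(h)\cup(\K_C(h)\otimes\Pw_C(H_{h''}))$.
\item If $i\notin C$, then $\K_C(h')=\K_C(h)\otimes\Pw_C(H_{h''})$ and $\R_C(h')=\R_C(h)$.
\end{itemize}
\emph{Intuitively, $\R_C(h)$ comes from the strategies that avoid $h$, and $\K_C(h)$ records what the other strategies leave open outside $H_h$.}
\end{definition}

\begin{fact}\label{fact:ctx}
Let $h$ be a position of a binary game $H$, and let $C\subseteq\AG$.
\begin{enumerate}
\item If $H_h$ is replaced by a game $G$ (possibly $H_h$ itself), the family of actual powers of $C$ in the resulting game is $\R_C(h)\cup(\K_C(h)\otimes\Pw_C(G))$.
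\item The family $\K_C(h)$ is nonempty. The members of $\K_C(h)$ and $\R_C(h)$ contain only outcomes of leaves outside $H_h$.
\item If two leaves lie below different children of $h$, and the owner of $h$ is not in $C$, then some member of $\Pw_C(H)$ contains both their outcomes.
\end{enumerate}
\end{fact}

The first two items follow from~\eqref{eq:comp} by induction on the depth of $h$. For the third, take a strategy of $C$ consistent with both plays.

\begin{example}
Agents $a$ and $b$ simultaneously name one of $0,1,2$. If they agree, the named outcome results, and otherwise the status quo $0$ remains. Each agent has the actual powers $\{0\}$, $\{0,1\}$, and $\{0,2\}$. The alpha powers are those of the PI-game in which $a$ proposes an outcome and $b$ either accepts it or keeps $0$. However, no finite PI-game has the same actual powers. By Fact~\ref{fact:ctx}(3), one of the agents would have an actual power containing both $1$ and $2$.
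\end{example}

\subsection{Alpha powers}

For two agents, the next theorem is known~\cite[Theorem~2]{BBE17}. We know of no reference for more agents, although superadditivity and determinacy (there called maximality) characterize a different kind of representability in~\cite{KP}. The proof is an interpolation argument in the style of Baker and Pixley~\cite{BP}.

\begin{theorem}[Alpha representation theorem]\label{thm:alpha}
Families $E_C$ $(C\subseteq\AG)$ of subsets of a finite set $S$ are the alpha powers of a finite PI-game if and only if the following hold:
\begin{enumerate}
\item each $E_C$ is closed under supersets, contains $S$, and does not contain $\emptyset$;
\item if $C\cap D=\emptyset$, $X\in E_C$, and $Y\in E_D$, then $X\cap Y\in E_{C\cup D}$;
\item for all $C$ and $Z$, either $Z\in E_C$ or $S\setminus Z\in E_{\AG\setminus C}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The conditions are necessary because strategies of disjoint coalitions can be combined and finite games are determined.

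For sufficiency, call a pair $(C,Z)$ with $Z\in E_C$ a \emph{requirement}. A game satisfies it if $C$ forces $Z$. We show by induction on $|Q|$ that every set $Q$ of requirements is satisfied by a finite game. If distinct members of $Q$ always have disjoint coalitions, then by (1) and (2) some outcome lies in all their sets, and this outcome is the desired game. Otherwise, some agent $i$ belongs to the coalitions of two distinct $r_1,r_2\in Q$. Take $H_j$ satisfying $Q\setminus\{r_j\}$. By~\eqref{eq:comp}, $H_1\circ_iH_2$ satisfies $Q$.

Now take a game satisfying all requirements. If $Z\notin E_C$, then $\AG\setminus C$ forces $S\setminus Z$ by (3), so $C$ does not force $Z$.
\end{proof}

\section{Finite games of small depth}\label{sec:small}

This section has two parts. The first replaces a determined game by a finite one with the same actual powers. The second bounds the depth of the finite game.

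\subsection{From determined games to finite games}

Let $\up\K$ be the family of subsets of $S$ that include a member of $\K$. Clearly $\up(\K\otimes\F)=\up\K\cap\up\F$. If this equals $\up\K$, then every member of $\K$ includes a member of $\F$. Therefore
\begin{equation}\label{eq:up}
\up(\K\otimes\F)=\up\K\quad\text{implies}\quad\K\subseteq\K\otimes\F.
\end{equation}
Call $\K'$ \textbf{later} than $\K$ if $\up\K'\subsetneq\up\K$, or if $\up\K'=\up\K$ and $\K\subsetneq\K'$. This is a strict partial order on a finite set. By~\eqref{eq:up}, $\K\otimes\F$ is either equal to $\K$ or later than $\K$.

\begin{theorem}[Finite game theorem]\label{thm:finite}
For every determined PI-game $H$ with finitely many outcomes, there is a binary game $H'$ such that $\Pw_C(H')=\Pw_C(H)$ for all $C\subseteq\AG$.
\end{theorem}

\begin{proof}~
\paragraph{Contexts.}
A \emph{context} is a tuple $\kappa=(\K_C)_{C\subseteq\AG}$ of nonempty families. Contexts are ordered componentwise. Write $H'\preceq_\kappa H$ if
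\[
\K_C\otimes\Pw_C(H')\subseteq\K_C\otimes\Pw_C(H)\quad\text{for all }C.
\]
Let $\kappa\cdot_iG$ result from $\kappa$ by replacing $\K_C$ with $\K_C\otimes\Pw_C(G)$ whenever $i\notin C$. We say that $G$ is \emph{$i$-absorbed} if $\kappa\cdot_iG=\kappa$. If it is not, then $\kappa\cdot_iG$ is later than $\kappa$. Note that $H'\preceq_\kappa H$ implies $H'\preceq_{\kappa\cdot_iG}H$. Using~\eqref{eq:comp} and replacing first $H_2'$ and then $H_1'$, we obtain
\begin{equation}\label{eq:rule}
H_1'\preceq_{\kappa\cdot_iH_2}H_1\ \text{ and }\ H_2'\preceq_{\kappa\cdot_iH_1'}H_2
\quad\text{imply}\quad
H_1'\circ_iH_2'\preceq_\kappa H_1\circ_iH_2.
\end{equation}

\paragraph{Demands.}
Let $\Delta$ be a finite set of plays and coalition strategies of $H$. A game $H'$ \emph{meets} $\Delta$ if, for each strategy $\sigma\in\Delta$ of a coalition $C$, some $X\in\Pw_C(H')$ is included in $\out(\sigma)$ and contains the outcomes of all plays in $\Delta$ that are consistent with $\sigma$.

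Call $\Delta$ \emph{full} if, for every $C$ and every $X\in\Pw_C(H)$, it contains a strategy $\sigma$ of $C$ with $\out(\sigma)=X$ and, for each $x\in X$, a play with outcome $x$ consistent with $\sigma$. Every finite $\Delta$ extends to a finite full set. If $H'$ meets a full set, then $\Pw_C(H)\subseteq\Pw_C(H')$ for all $C$.

The theorem follows from the next claim, applied with a full $\Delta$ and with $\K_C=\{\emptyset\}$ for all $C$.

\medskip\noindent
\emph{Claim. For every $\kappa$, every determined $H$, and every finite $\Delta$, some binary game $H'\preceq_\kappa H$ meets $\Delta$.}

\medskip\noindent
We assume the claim for all later contexts (the outer induction hypothesis), and for $\kappa$ with smaller $|\Delta|$ (the inner induction hypothesis).

\paragraph{Step 1: skipping idle moves.}
At a position owned by $i$, call a member of $\Delta$ \emph{directed} if it is a play, or a strategy of a coalition containing $i$. The move to a child $c$ is \emph{idle} if all directed members go to $c$ and the subgames at all other children are $i$-absorbed. Starting at the root, make idle moves for as long as possible. If this produces a whole play, let $G$ be its outcome. Otherwise, let $G$ be the subgame at the position reached.

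We check that $G\preceq_\kappa H$. Let $K\in\K_C$ and $X\in\Pw_C(G)$. Any subgame that an agent $i\notin C$ can enter by leaving the path is $i$-absorbed, so $C$ forces $K$ there. Let $C$ follow the path, force $K$ after every deviation, and realize $X$ in $G$. The resulting actual power $X'$ satisfies $X\subseteq X'\subseteq K\cup X$. Hence $K\cup X=K\cup X'$, as required.

If the path is a whole play, it is the only possible play in $\Delta$, and every strategy in $\Delta$ is consistent with it. So $G$ meets $\Delta$ and we are done. Otherwise, a game meeting the restriction of $\Delta$ to $G$ also meets $\Delta$. We may therefore replace $H$ by $G$, and assume that the root has an owner $i$ and no idle move.

\paragraph{Step 2: splitting the root.}
We shall divide the moves at the root into two nonempty sets. Let $H_1$ and $H_2$ be the corresponding restrictions of $H$. They are determined, because the subgames at their children are, and $H$ has the same powers as $H_1\circ_iH_2$. Let $\Delta_j$ be the restriction of $\Delta$ to $H_j$. Each directed member is passed to just one of $\Delta_1,\Delta_2$, and every other member to both. If $H_j'$ meets $\Delta_j$ for $j=1,2$, then $H_1'\circ_iH_2'$ meets $\Delta$. It remains to find such binary games that also satisfy the premises of~\eqref{eq:rule}.

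If two directed members go to different children, divide the moves so as to separate them. Both $\Delta_j$ are smaller than $\Delta$, and the inner hypothesis gives $H_j'\preceq_\kappa H_j$.

Otherwise, choose a child $c$ to which all directed members, if any, go. The move to $c$ is not idle, so the subgame at some other child $d$ is not $i$-absorbed. Let $H_2$ have only the move to $d$, and $H_1$ all other moves. Then $\kappa\cdot_iH_2$ is later than $\kappa$. The outer hypothesis gives $H_1'\preceq_{\kappa\cdot_iH_2}H_1$ meeting a full extension of $\Delta_1$. To find $H_2'$, we distinguish two cases.
\begin{itemize}
\item Suppose that $\Delta$ has a directed member. Then $|\Delta_2|<|\Delta|$, and the inner hypothesis gives $H_2'\preceq_\kappa H_2$.
\item Suppose that it has none. The move to $d$ is not idle, so the subgame at some child in $H_1$ is not $i$-absorbed. Further $\otimes$-factors cannot undo a step in the order, so $H_1$ is not $i$-absorbed either.

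We have $\Pw_C(H_1)\subseteq\Pw_C(H_1')$ for all $C$. If $C$ does not force $Z$ in $H_1$, then by determinacy its complement forces $S\setminus Z$ in $H_1$, and hence in $H_1'$. Thus $\up\Pw_C(H_1)=\up\Pw_C(H_1')$. If $H_1'$ were $i$-absorbed, then~\eqref{eq:up} would give
\[
\K_C\subseteq\K_C\otimes\Pw_C(H_1)\subseteq\K_C\otimes\Pw_C(H_1')=\K_C
\]
whenever $i\notin C$, and $H_1$ would be $i$-absorbed. So $\kappa\cdot_iH_1'$ is later than $\kappa$, and the outer hypothesis gives $H_2'\preceq_{\kappa\cdot_iH_1'}H_2$.\qedhere
\end{itemize}
\end{proof}

\subsection{Polynomial depth}

A subgame can have exponentially many actual powers even when the whole game has few. We therefore replace families of sets by vector spaces of small dimension. The vectors used are the usual zeta transforms of sets, restricted to a few coordinates.

Fix a local frame $\N$ and a coalition $C$. Put
\[
T_C=\{S\}\cup\N_C\cup\{Z\setminus\{x\}\mid x\in Z\in\N_C\}.
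\]
For $X\subseteq S$, let $\chi(X)\in\mathbb{Q}^{T_C}$ have entry $1$ at $Z$ if $X\subseteq Z$, and $0$ otherwise. Let $\spn{\F}$ be the span of $\{\chi(X)\mid X\in\F\}$. Vectors are multiplied coordinatewise. The product $AB$ of two subspaces is the span of the products of their members, and the \textbf{support} of a subspace is the set of coordinates at which some member is nonzero. Since $\chi(X\cup Y)=\chi(X)\chi(Y)$, we have
\begin{equation}\label{eq:span}
\spn{\K\cup\F}=\spn{\K}+\spn{\F},\qquad
\spn{\K\otimes\F}=\spn{\K}\spn{\F}.
\end{equation}

The first lemma says that these few coordinates suffice to recognize $\N_C$.

\begin{lemma}\label{lem:faithful}
If $\spn{\F}=\spn{\N_C}$, then $\F=\N_C$.
\end{lemma}

\begin{proof}
Let $X\in\F$ and write $\chi(X)=\sum_{Z\in\N_C}\lambda_Z\chi(Z)$. The entry at $S$ shows that some coefficient is nonzero. Choose an inclusion-minimal $Z$ with $\lambda_Z\neq0$. The sum has entry $\lambda_Z$ at $Z$, so $X\subseteq Z$. For each $x\in Z$ it has entry $0$ at $Z\setminus\{x\}$, so $x\in X$. Thus $X=Z$, which proves $\F\subseteq\N_C$. Evaluation at a minimal $Z$ also shows that the vectors $\chi(Z)$, $Z\in\N_C$, are linearly independent. Hence $\F=\N_C$.
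\end{proof}

The second lemma limits how often multiplication can change a space.

\begin{lemma}\label{lem:chain}
Let $A=\spn{\K}$ and $B=\spn{\F}$, where $\K$ and $\F$ are nonempty. If $AB\neq A$, then either the support of $AB$ is properly included in that of $A$, or the supports are equal and $\dim AB>\dim A$.
\end{lemma}

\begin{proof}
The support of $AB$ is the intersection of the supports of $A$ and $B$. Suppose that it equals the support of $A$. The vector $w=\sum_{X\in\F}\chi(X)\in B$ is nonzero throughout this support, so multiplication by $w$ is injective on the vectors supported there. Hence $Aw$ is a subspace of $AB$ of dimension $\dim A$.

If $\dim AB\leq\dim A$, then $AB=Aw$, and by induction $AB^r=Aw^r$ for all $r\geq1$. The $r$-fold product $\F\otimes\dots\otimes\F$ increases with $r$, so it is eventually constant. For large $r$ we thus have $B^{r+1}=B^r$, and therefore $Aw^{r+1}=Aw^r$. Cancelling $w^r$ gives $AB=Aw=A$.
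\end{proof}

\begin{theorem}[Small depth theorem]\label{thm:depth}
Let $\N$ be a local frame, and put $t=\sum_{C\subseteq\AG}\bigl(1+|\N_C|(|S|+1)\bigr)$. If $\N$ represents a determined PI-game, then it represents a binary game of depth at most $2t^2$. Whether this is the case can be decided in polynomial space.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:finite}, $\N$ represents a binary game. Let $H$ be one with the fewest positions, and let $h'$ be a child of $h$. Suppose that $\spn{\K_C(h')}=\spn{\K_C(h)}$ and $\spn{\R_C(h')}=\spn{\R_C(h)}$ for all $C$. Replace $H_h$ by $H_{h'}$. By Fact~\ref{fact:ctx}(1) and~\eqref{eq:span}, the powers of $C$ in the smaller game span
\[
\spn{\R_C(h')}+\spn{\K_C(h')}\spn{\Pw_C(H_{h'})}=\spn{\N_C}.
\]
By Lemma~\ref{lem:faithful}, $\N$ represents the smaller game, a contradiction.

So every move changes one of these spaces. Along a play, $\spn{\R_C(h)}$ only grows, and changes at most $|T_C|$ times. By Lemma~\ref{lem:chain}, $\spn{\K_C(h)}$ changes at most $|T_C|^2$ times. As $\sum_C|T_C|\leq t$, the depth is at most $t+t^2\leq2t^2$.

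For the algorithm, guess a binary game of depth at most $2t^2$ in depth-first order. For each completed subgame $G$ and each $C$, keep only a basis of $\spn{\Pw_C(G)}$ consisting of $0/1$-vectors. By~\eqref{eq:comp} and~\eqref{eq:span}, a basis for a position can be selected by Gaussian elimination from the union, or from the pairwise products, of the bases for its children. The children's bases are then discarded. Accept if the spaces at the root are the $\spn{\N_C}$. This is correct by Lemma~\ref{lem:faithful} and uses polynomial space. Savitch's theorem removes the nondeterminism.
\end{proof}

\section{The complexity of representing actual powers}\label{sec:hard}

We now associate a two-agent local frame with each quantified Boolean formula. We show that a true formula yields a PI-game represented by this frame, and then that any such game witnesses the truth of the formula.

Until Theorem~\ref{thm:main}, let $\AG=\{a,b\}$. We write $+$ for $\circ_a$ and $\times$ for $\circ_b$, and $\sum$ and $\prod$ for their iterations. In particular, for a nonempty set $Z$ of outcomes, $a$ chooses a member of $Z$ in the game $\sum Z$, and $b$ does so in $\prod Z$.

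\subsection{The local frame of a formula}

Let $\Phi=Q_1x_1\cdots Q_nx_n\,\varphi$, with $\varphi$ in conjunctive normal form. We regard clauses as sets of literals. Call $\Phi$ \textbf{normal} if $n\geq3$, $Q_1=Q_2=\forall$, and every clause consists of three literals on distinct variables, at least one of which is existential.

Truth of quantified 3-CNF formulas is PSPACE-complete~\cite{SM}, and it remains so for normal formulas. Indeed, we can delete tautological clauses, pad short clauses using both signs of fresh existential variables, and prefix dummy universal variables. If a clause with only universal variables remains, the formula is false.

Fix a normal $\Phi$. Let $\Lambda$ be its set of $2n$ literals, and put $\Lambda_k=\{Z\subseteq\Lambda\mid|\Lambda\setminus Z|\leq k\}$. For each \textbf{level} $i\leq n+1$ we introduce a set $M_i$ of \textbf{markers}. Each marker $m$ has a set $L(m)$ of literals.
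\begin{itemize}
\item If $Q_i=\forall$, then $M_i=\{m_i\}$ and $L(m_i)=\{x_i,\neg x_i\}$.
\item If $Q_i=\exists$, then $M_i=\{[x_i],[\neg x_i]\}$ and $L([\ell])=\{\ell\}$.
\item Finally, $M_{n+1}=\{m_{n+1}\}$ and $L(m_{n+1})=\emptyset$.
\end{itemize}
Let $M$ be the set of all markers, $M_{<j}$ the set of those of level below $j$, and $L(J)=\bigcup_{m\in J}L(m)$.

\begin{definition}[Winning pairs and legal sets]
Let $Z\subseteq\Lambda$; complementary literals are allowed. The pair $(m_{n+1},Z)$ is \textbf{winning} if $Z$ meets every clause. For $m\in M_i$ with $i\leq n$, the pair $(m,Z)$ is winning if for every $\ell\in L(m)$ there is $m'\in M_{i+1}$ such that $(m',Z\cup\{\ell\})$ is winning.

A set is \textbf{legal of level $j$} if it has the form $M_{<j}\cup J\cup Z$, where $\emptyset\neq J\subseteq M_j$ and $L(J)\subseteq Z\subseteq\Lambda$.
\end{definition}

\begin{fact}\label{fact:win}~
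\begin{enumerate}
\item $\Phi$ is true if and only if $(m_1,\emptyset)$ is winning.
\item A winning pair remains winning if its set is enlarged, or if its marker is replaced by one of lower level.
\item Let $Z\in\Lambda_3$ and $\gamma=\Lambda\setminus Z$. Then $(m,Z)$ is winning if and only if $\gamma$ is not a clause, or $m=[\ell]$ for some $\ell\in\gamma$, or $\gamma$ has an existential variable whose index exceeds the level of $m$. In particular, $(m_1,Z)$ is winning.
\item Legal sets are closed under unions and under adding literals.
\end{enumerate}
\end{fact}

\begin{proof}
Items (1) and (4) follow from the definitions. In (2), enlargement is handled by downward induction on the level. The marker can then be lowered one level at a time, by answering every literal with the old marker. In (3), $Z$ meets every clause other than $\gamma$. So the only question is whether a literal of $\gamma$ will be added. This can be ensured at an existential level under exactly the stated conditions, and it can be avoided at every universal level.
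\end{proof}

\begin{definition}[The local frame $\N^\Phi$]
Let $S=\Lambda\cup M\cup\{u,v\}$, where $u$ and $v$ are new. The empty coalition has the single power $S$, and the grand coalition has all singletons. The family $\N^\Phi_a$ consists of
\begin{itemize}
\item[(a1)] the four-element subsets of $\Lambda$;
\item[(a2)] the sets $\{u,v\}\cup Z$ with $Z\in\Lambda_1$;
\item[(a3)] the sets $\{v\}\cup X$ with $X$ legal and $X\cap\Lambda\in\Lambda_1$.
\end{itemize}
The family $\N^\Phi_b$ consists of
\begin{itemize}
\item[(b1)] the sets $Z\in\Lambda_3$;
\item[(b2)] the sets $\{v\}\cup Z$ with $Z\in\Lambda_3$;
\item[(b3)] the sets $\{u,m\}\cup Z$ with $Z\in\Lambda_3$ and $(m,Z)$ winning.
\end{itemize}
\end{definition}

By Fact~\ref{fact:win}(3), $\N^\Phi$ can be computed in polynomial time. Both families cover $S$. Every power of $a$ contains at least four literals, and every power of $b$ omits at most three. So Fact~\ref{fact:conc} applies, and $\N^\Phi$ represents a concurrent game whether or not $\Phi$ is true.

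In that game, $a$ forces exactly the sets containing at least four literals, and $b$ exactly the sets omitting at most three. Thus the alpha powers do not depend on $\varphi$, and they satisfy the conditions of Theorem~\ref{thm:alpha}.

\subsection{From true formulas to games}

\begin{lemma}\label{lem:build}
If $\Phi$ is true, then $\N^\Phi$ represents a finite PI-game.
\end{lemma}

\begin{proof}
We turn a winning strategy for $\Phi$ into a game. We then enlarge the game so that its powers no longer depend on the strategy chosen.

\paragraph{Step 1: games for winning pairs.}
For a winning pair $(m,Z)$ with $m\in M_i$, define by downward recursion on $i$
\[
U(m,Z)=\prod\bigl(M_{<i}\cup\{m\}\bigr)\times\prod_{\ell\in L(m)}\bigl(\ell+U(m^\ell,Z\cup\{\ell\})\bigr).
\]
Here $m^\ell\in M_{i+1}$ is chosen so that $(m^\ell,Z\cup\{\ell\})$ is winning, and the second product is omitted if $i=n+1$. Then:
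\begin{enumerate}
\item[(i)] $M_{<i}\cup\{m\}\cup L(m)$ is an actual power of $a$. All other actual powers of $a$ are legal of level above $i$.
\item[(ii)] $\{m\}$ is an actual power of $b$. All actual powers of $b$ have the form $\{m'\}\cup Z'$, where $Z'\subseteq\Lambda$ and $(m',Z\cup Z')$ is winning.
\end{enumerate}
The first set in (i) arises when $a$ takes the leaf $\ell$ in every factor. The rest of (i) follows by induction from Fact~\ref{fact:win}(4). In (ii), $b$ either takes a marker at once, and Fact~\ref{fact:win}(2) applies, or enters the factor of some $\ell$, and the induction hypothesis applies.

\paragraph{Step 2: supplying the required powers.}
Since $(m_1,\emptyset)$ is winning, we can put
\[
U=U(m_1,\emptyset)\times\prod_{\substack{(m,Z)\text{ winning}\\ Z\in\Lambda_3}}\Bigl(\bigl(\textstyle\sum Z\bigr)+U(m,Z)\Bigr).
\]
By (ii), every actual power of $b$ in $U$ is of the form $\{m\}\cup Z$ with $(m,Z)$ winning, and all such sets with $Z\in\Lambda_3$ occur. Hence
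\begin{equation}\label{eq:Ub}
\Lambda_3\otimes\Pw_b(U)=\{\{m\}\cup Z\mid Z\in\Lambda_3,\ (m,Z)\text{ winning}\}.
\end{equation}
We also have
\begin{equation}\label{eq:Ua}
\Lambda_1\otimes\Pw_a(U)=\{X\mid X\text{ legal},\ X\cap\Lambda\in\Lambda_1\}.
\end{equation}
The inclusion from left to right follows from (i) and Fact~\ref{fact:win}(4). Conversely, let $X=M_{<j}\cup J\cup Z_0$ be legal with $Z_0\in\Lambda_1$. It suffices to find a member of $\Pw_a(U)$ that is included in $X$ and contains all markers of $X$. Agent $a$ plays as follows.
\begin{itemize}
\item In the factor for $(m,\Lambda)$ with $m\in J$, she realizes $M_{<j}\cup\{m\}\cup L(m)$.
\item In the factor for any other $(m,Z)$ with $Z\in\Lambda_3$, she takes a literal in $Z\cap Z_0$. One exists since $|\Lambda|\geq6$.
\item In $U(m_1,\emptyset)$, she realizes $\{m_1\}\cup L(m_1)$ if $L(m_1)\subseteq Z_0$. Otherwise $j\geq2$, so $m_2\in X$, and $L(m_2)\subseteq Z_0$ because $Z_0$ omits only one literal. She then goes on to level $2$ in both factors and realizes $\{m_1,m_2\}\cup L(m_2)$.
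\end{itemize}

\paragraph{Step 3: the final game.}
Put
\[
V=\sum_{Z\in\Lambda_1}\prod Z,\qquad
W=\sum_{F\subseteq\Lambda,\ |F|=4}\prod F,\qquad
H=W+\bigl(V\times v\times(u+U)\bigr).
\]
We have $\Pw_a(V)=\Lambda_1$. In $V$, agent $b$ forces every set of at least two literals, so $\Lambda_3\otimes\Pw_b(V)=\Lambda_3$.

The family $\Pw_a(W)$ is (a1). The actual powers of $b$ in $W$ are the ranges of the choice functions on four-element sets of literals, so they belong to $\Lambda_3$. Every $Z\in\Lambda_3$ is such a range. To see this, order $\Lambda$ cyclically, choose each $\ell\in Z$ from the interval of length four starting at $\ell$, and choose any member of $Z$ from each remaining four-element set. Thus $\Pw_b(W)=\Lambda_3$.

By~\eqref{eq:comp},
\begin{align*}
\Pw_a(H)&=\Pw_a(W)\cup\Bigl(\Lambda_1\otimes\{\{v\}\}\otimes\bigl(\{\{u\}\}\cup\Pw_a(U)\bigr)\Bigr),\\
\Pw_b(H)&=\Lambda_3\otimes\Bigl(\Pw_b(V)\cup\{\{v\}\}\cup\bigl(\{\{u\}\}\otimes\Pw_b(U)\bigr)\Bigr).
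\end{align*}
By~\eqref{eq:Ua} and~\eqref{eq:Ub}, these are $\N^\Phi_a$ and $\N^\Phi_b$. Every outcome occurs in $H$, so the empty and the grand coalition also have the required powers.
\end{proof}

\subsection{From games to true formulas}

A game represented by $\N^\Phi$ need not look like the one just built. The outcomes $u$ and $v$ ensure that it nevertheless has a subgame that behaves like $u+U$.

\begin{lemma}\label{lem:core}
Suppose that $\N^\Phi$ represents a binary game $H$. Then $H$ has a subgame $G$ with the following properties, where a pair $(m,Z)$ with $m\in M$ and $Z\subseteq\Lambda$ is called \textbf{good} if $b$ forces $Z\cup\{u,m\}$ in $G$.
\begin{enumerate}
\item The pair $(m_1,\emptyset)$ is good.
\item If $(m,Z)$ is good, $m\in M_i$, and $\ell\in L(m)$, then $(m',Z\cup\{\ell\})$ is good for some $m'\in M_{i+1}$.
\item Every good pair is winning.
\end{enumerate}
In particular, $\Phi$ is true.
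\end{lemma}

\begin{proof}~
\paragraph{Step 1: locating the subgame.}
Call the outcomes in $M\cup\{u\}$, and the leaves carrying them, \emph{special}. All outcomes occur in $H$. Let $h$ be the last common ancestor of the special leaves, let $G=H_h$, and let $G_1,G_2$ be the subgames at the children of $h$. Both contain special leaves. We apply Fact~\ref{fact:ctx}(3) three times.
\begin{itemize}
\item Some $u$-leaf and some marker leaf lie on different sides of $h$, since both kinds occur and both sides have special leaves. No member of $\N^\Phi_a$ contains both $u$ and a marker. So $a$ owns $h$.
\item If both sides had marker leaves, two different markers would occur on different sides, since $|M|\geq2$. No member of $\N^\Phi_b$ contains two markers. So we may assume that all marker leaves are in $G_1$. Then $G_2$ has a $u$-leaf.
\item No member of $\N^\Phi_b$ contains both $v$ and a special outcome. So $G$ has no $v$-leaf.
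\end{itemize}

\paragraph{Step 2: the powers in the subgame.}
By Fact~\ref{fact:ctx}(2), no member of $\K_C(h)$ or $\R_C(h)$ contains a special outcome. Hence every actual power of $C$ in $H$ that contains $u$ is the union of a member of $\K_C(h)$ and a member of $\Pw_C(G)$.

For each literal $\ell$, apply this to the power $\{u,v\}\cup(\Lambda\setminus\{\ell\})$ of $a$. We obtain $K_\ell\in\K_a(h)$ with $v\in K_\ell$ and $\ell\notin K_\ell$. For each clause $\gamma$, apply it to the power $\{u,m_1\}\cup(\Lambda\setminus\gamma)$ of $b$. We obtain $K_\gamma\in\K_b(h)$ disjoint from $\gamma$. We deduce two statements.
\begin{itemize}
\item[(A)] \emph{Every $X\in\Pw_a(G)$ contains $u$ or is legal.}

Suppose that $u\notin X$. Each $K_\ell\cup X$ belongs to $\N^\Phi_a$ and contains $v$ but not $u$, so it is of type (a3). Thus $X\cap M=M_{<j}\cup J$ for a unique $j$ and a unique nonempty $J\subseteq M_j$. For $\ell\in L(J)$ we have $\ell\in K_\ell\cup X$, and hence $\ell\in X$.

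\item[(B)] \emph{Every $Y\in\Pw_b(G)$ contains exactly one marker. If this marker is $m_{n+1}$, then $Y$ meets every clause.}

Write $Y=Y_1\cup Y_2$ with $Y_j\in\Pw_b(G_j)$. Choose $Y_2'\in\Pw_b(G_2)$ containing $u$, and any $K\in\K_b(h)$. Then $K\cup Y_1\cup Y_2'$ is of type (b3), so $Y_1$, and hence $Y$, contains exactly one marker. If it is $m_{n+1}$, then $K_\gamma\cup Y$ is of type (b3) with this marker, and so meets $\gamma$. Hence $Y$ meets $\gamma$.
\end{itemize}

\paragraph{Step 3: using determinacy.}
Since $G$ is finite, $b$ forces a set in $G$ if and only if every member of $\Pw_a(G)$ meets it.

Every legal set contains $m_1$. So (1) follows from (A).

For (2), put $Z^*=Z\cup\{u,\ell\}\cup M_{i+1}$, and let $X\in\Pw_a(G)$. Since $(m,Z)$ is good, $X$ meets $Z\cup\{u,m\}$. If $X$ misses $Z\cup\{u\}$, then it contains $m$, and it is legal by (A). If its level is $i$, it contains $\ell$, and if its level is higher, it meets $M_{i+1}$. In all cases $X$ meets $Z^*$. So $b$ has an actual power included in $Z^*$. By (B), this power contains just one marker $m'\in M_{i+1}$, and $(m',Z\cup\{\ell\})$ is good.

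For (3), good pairs of level $n+1$ are winning by (B). The other levels follow from (2) by downward induction.
\end{proof}

\subsection{The main theorem}

\begin{theorem}[PSPACE-completeness]\label{thm:main}
Fix $\AG$ with $|\AG|\geq2$. It is PSPACE-complete to decide whether a given local frame represents a finite PI-game or, equivalently, a determined PI-game.

For two agents, it is also PSPACE-complete to decide whether a concurrent game, given by its table, has the actual powers of a finite PI-game. This remains so for games whose alpha powers are those of a finite PI-game.
\end{theorem}

\begin{proof}
The equivalence is Theorem~\ref{thm:finite}. Membership in PSPACE follows from Theorem~\ref{thm:depth}, since the powers of a table can be listed in polynomial time. For two agents, hardness follows from Lemmas~\ref{lem:build} and~\ref{lem:core}. The version for tables follows from Fact~\ref{fact:conc} and the description of the alpha powers of $\N^\Phi$.

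For more agents, fix distinct $a,b\in\AG$ and give each coalition $C$ the family $\N^\Phi_{C\cap\{a,b\}}$. If $\Phi$ is true, this local frame represents the game of Lemma~\ref{lem:build}. Conversely, suppose that it represents a binary game. The powers of $\{a,b\}$ are singletons. By Fact~\ref{fact:ctx}(3), all leaves below a position owned by a third agent therefore have the same outcome. Replacing these subgames by leaves changes no powers and gives a two-agent game. By Lemma~\ref{lem:core}, $\Phi$ is true.
\end{proof}

\paragraph{Remark.}
In a two-agent PI-game, the powers of the empty and the grand coalition are determined by the set of outcomes that occur, which is the union of the powers of either agent. So the theorem also holds in the setting of~\cite{BBE17}, where only the two individual families are given.

\section{Two unconditional lower bounds}\label{sec:uncond}

The frames $\N^\Phi$ also yield results that need no complexity assumption. The first concerns the conditions that a representation theorem could use. The second concerns the size of the games.

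\subsection{No representation theorem with boundedly many variables}

Regard a two-agent local frame as a relational structure. Its elements are the outcomes and the pairs $(C,X)$ with $X\in\N_C$. It has a unary predicate for the powers of each coalition, and the membership relation between outcomes and powers. All conditions in the two-agent representation theorems for actual powers of~\cite{BBE17,CJA} are first-order in this structure. For example, actual power decomposition in~\cite{CJA} says, for $C\subseteq D$, that whenever $x\in X\in\N_C$, there is $Z\in\N_D$ with $x\in Z\subseteq X$.

Second-order properties of finite structures lie in the polynomial hierarchy~\cite{Libkin}. By Theorem~\ref{thm:main}, a second-order characterization for PI-games would make this hierarchy equal to PSPACE. This covers finite lists of conditions that, like determinacy, quantify over arbitrary sets of outcomes.

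Let $L^k_{\infty\omega}$ be first-order logic with $k$ variables and with infinite conjunctions and disjunctions. On finite structures, every sentence of least fixed-point logic is equivalent to a sentence of some $L^k_{\infty\omega}$. Two structures agree on $L^k_{\infty\omega}$ if Duplicator wins the $k$-pebble game on them~\cite{Libkin}.

\begin{theorem}[Undefinability theorem]\label{thm:nodef}
For every $k$, there are two-agent local frames $\N^0$ and $\N^1$ such that:
\begin{enumerate}
\item they represent concurrent games with the same outcomes and the same alpha powers;
\item they satisfy the same sentences of $L^k_{\infty\omega}$;
\item $\N^0$ represents a finite PI-game, while $\N^1$ represents no determined PI-game.
\end{enumerate}
Hence the actual powers of finite two-agent PI-games are not characterized by any set of first-order conditions with boundedly many variables, or by a sentence of least fixed-point logic, even together with arbitrary conditions on alpha powers.
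\end{theorem}

The proof uses locally consistent parity equations, as in the construction of Cai, F\"urer, and Immerman~\cite{CFI}. We need the following known fact. It holds for Tseitin systems on cubic expanders, by the resolution width bound of~\cite{BW} and the characterization of width in~\cite{AD}.

\begin{fact}\label{fact:xor}
For every $r$, there are an unsolvable system of linear equations over $\mathbb{F}_2$, each with three distinct variables, and a nonempty set $\Omega$ of partial assignments with the following properties. The set $\Omega$ is closed under restriction. Each $f\in\Omega$ satisfies the equations whose variables all lie in its domain. If that domain has fewer than $r$ elements, then $f$ extends within $\Omega$ to any further variable.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:nodef}]
Take such a system for $r=4k$, in variables $x_3,\dots,x_n$. Let $\varphi^1$ express it by four clauses per equation. Let $\varphi^0$ likewise express the system with all right-hand sides replaced by $0$. Put $\Phi^j=\forall x_1\forall x_2\exists x_3\cdots\exists x_n\,\varphi^j$ and $\N^j=\N^{\Phi^j}$. Both formulas are normal, $\Phi^0$ is true, and $\Phi^1$ is false. Items (1) and (3) follow from Section~\ref{sec:hard} and Theorem~\ref{thm:finite}.

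For (2), \emph{flipping} an existential variable $x_i$ means exchanging $x_i$ with $\neg x_i$ and $[x_i]$ with $[\neg x_i]$. This acts on outcomes and on sets of outcomes. An object \emph{involves} $x_i$ if flipping $x_i$ changes it. By inspection of (a1)--(b3), every element of either structure involves at most four variables, and flips do not change which variables are involved. For a partial assignment $f$, let $\pi_f$ flip the variables to which $f$ gives the value $1$.

Suppose that $f\in\Omega$ is defined on all variables involved in a set $X$. We claim that $X\in\N^0_C$ if and only if $\pi_f(X)\in\N^1_C$. All types of power except (b3) are the same in both frames and invariant under flips. So let $X=\{u,m\}\cup(\Lambda\setminus\gamma)$ with $|\gamma|\leq3$. By Fact~\ref{fact:win}(3), it suffices to show that $\gamma$ is a clause of $\varphi^0$ if and only if $\pi_f(\gamma)$ is a clause of $\varphi^1$. Neither holds unless $\gamma$ consists of literals on the three variables of an equation. In that case $X$ involves these variables, so $f$ satisfies every equation on them. If $\alpha$ is the assignment falsifying $\gamma$, then $\alpha+f$ falsifies $\pi_f(\gamma)$. Moreover, $\alpha$ violates the homogeneous equation exactly when $\alpha+f$ violates the original one. This proves the claim.

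Duplicator maintains an $f\in\Omega$ whose domain consists of the variables involved in pebbled elements, and such that $\pi_f$ maps each pebbled element to its partner. When Spoiler moves a pebble, she restricts $f$ to the other pebbles, extends it to the at most four variables involved in the new element, and answers with the image of that element. Since $\pi_f$ is an involution of $S$, this works in both structures and preserves equality, membership, and the unary predicates.
\end{proof}

\subsection{The cost of removing a simultaneous move}

Suppose that a two-agent concurrent game with at most $p$ actions and $p$ outcomes has the actual powers of a finite PI-game. By Theorem~\ref{thm:depth}, $2^{p^{O(1)}}$ positions suffice. Exponential size is unavoidable, even if isomorphic subgames are stored only once.

\begin{theorem}[Size theorem]\label{thm:size}
There is $\varepsilon>0$ such that, for infinitely many $p$, some two-agent concurrent game with at most $p$ actions and $p$ outcomes has the actual powers of a finite PI-game, but every binary game with these powers has at least $2^{p^\varepsilon}$ pairwise non-isomorphic subgames.
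\end{theorem}

We extract a monotone circuit from the game, as is done from proofs in monotone interpolation~\cite{Kra}. We use the following bound, obtained by Alon and Boppana~\cite{AB} with Razborov's method. Let $k=\lfloor q^{1/4}\rfloor$. A monotone circuit on $q$-vertex graphs that accepts all $k$-cliques and rejects all $(k-1)$-colorable graphs has $2^{\Omega(\sqrt{k})}$ gates.

\begin{proof}
Consider a formula
\[
\Phi=\forall\bar x\,\exists\bar y\,\exists\bar z\,\forall\bar c\,\exists\bar w\,
\bigl(\varphi_1(\bar x,\bar y,\bar z)\wedge\varphi_2(\bar y,\bar c,\bar w)\bigr).
\]
Every assignment to $\bar x$ codes a set of $k$ vertices, and every assignment to $\bar c$ codes a coloring with $k-1$ colors. All such sets and colorings have codes, and ill-formed codes stand for a fixed default. There is one variable $y_e$ for each possible edge $e$.

We take $\exists\bar z\,\varphi_1$ to say that $\bar y$ consists exactly of the edges within the set coded by $\bar x$. We take $\exists\bar w\,\varphi_2$ to say that some edge of $\bar y$ is monochromatic. The $y_e$ can be made to occur only positively in $\varphi_2$: use variables $w_e$, at least one of which must be true, and let $w_e$ imply both $y_e$ and that $e$ is monochromatic. The usual encoding of circuits by clauses, padded with variables of $\bar z$ and $\bar w$ respectively, gives a normal formula of size $q^{O(1)}$. It is true by the pigeonhole principle. So $\N^\Phi$ represents a finite PI-game, and also a concurrent game with $p=q^{O(1)}$.

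Let $\N^\Phi$ represent a binary game $H$, and take $G$ from Lemma~\ref{lem:core}. Let $m$ be the marker of the first variable of $\bar c$. For a graph $\Gamma$, let $Z_\Gamma$ consist of all literals on $\bar x,\bar y,\bar z$ except the positive literals $y_e$ with $e\notin\Gamma$. Whether $(m,Z_\Gamma)$ is good is computed from $\Gamma$ by a monotone circuit with one gate for each isomorphism type of subgame of $G$. Positions of $a$ become conjunctions, positions of $b$ become disjunctions, the leaves $y_e$ become inputs, and all other leaves become constants.

Let $\Gamma$ be a $k$-clique. Start from the good pair $(m_1,\emptyset)$ and apply Lemma~\ref{lem:core}(2) repeatedly, choosing the literals on $\bar x$ to code the vertices of the clique. We reach a good pair $(m,Z)$, where $Z$ is an assignment to $\bar x,\bar y,\bar z$. This pair is winning, and no later variable occurs in $\varphi_1$, so $Z$ satisfies $\varphi_1$. Hence $Z\subseteq Z_\Gamma$, and $(m,Z_\Gamma)$ is good.

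Let $\Gamma$ be $(k-1)$-colorable, and suppose that $(m,Z_\Gamma)$ is good. Then it is winning. Choose the literals on $\bar c$ to code a proper coloring of $\Gamma$. Together with $Z_\Gamma$ and some assignment to $\bar w$, they meet all clauses of $\varphi_2$. Since the $y_e$ occur only positively there, $\varphi_2$ is satisfied with $\bar y=\Gamma$. So $\Gamma$ has a monochromatic edge, a contradiction.

The circuit therefore has $2^{\Omega(q^{1/8})}$ gates. Since $p=q^{O(1)}$, the theorem follows.
\end{proof}

\section{Concluding remarks}\label{sec:end}

The actual powers of two-agent concurrent games obey a short list of first-order laws~\cite{BBE17,CJA}. We have shown that no such list exists for perfect information, which answers the question left open in~\cite{BBE17} in the negative. Over finite sets of outcomes, the class of frames is nevertheless robust: finite, Borel, and determined games all yield the same frames, and polynomial depth suffices. Membership in this class is PSPACE-complete for every fixed number of agents from two on.

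Two variants are not covered by our arguments. The first concerns infinite games that are not determined, since both Theorem~\ref{thm:finite} and Lemma~\ref{lem:core} use determinacy. The second concerns the relational strategies of~\cite{BBE17,BBE19}, which may permit several moves at a position. Their powers are closed under unions, so the first step of the proof of Lemma~\ref{lem:core} is no longer available.

\end{document}
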